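\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{An elementary proof of the small-magnetization phase diagram\\
of the maximum-average submatrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $k\times k$ submatrices of an $N\times N$ Gaussian matrix whose
average is at least $a\sqrt{\log(1/m)/k}$, in the limit $k\to\infty$,
$m=k/N\to0$. Using replicas, Erba, Krzakala, P\'erez and Zdeborov\'a found
three phases in this limit. We give a short proof of their phase diagram, with
pure states understood as clusters under exchanges of a single index.
For $0<a<\sqrt2$ the submatrices form one cluster. For $\sqrt2<a<2$ almost all
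of them lie in clusters of vanishing rescaled entropy, and the rescaled
complexity is $1-a^2/4$. For $a>2$ there are none. We also obtain the free
entropy and the overlap distribution to leading order. The proof covers
principal submatrices of a symmetric matrix and square submatrices of a
non-symmetric one. It uses neither replicas, nor the Parisi formula, nor
saddle-point equations. The numerical phase diagram at fixed $m>0$ is not
treated.
\end{abstract}

\maketitle

The maximum-average submatrix (MAS) problem asks for $k$ rows and $k$ columns
of an $N\times N$ matrix $J$ whose common entries have the largest possible
mean. For Gaussian $J$, Erba, Krzakala, P\'erez and Zdeborov\'a \cite{EKPZ}
treated it as a spin glass with Boolean spins at magnetization $m=k/N$. At
fixed $m$ they solved the one-step replica symmetry breaking (1-RSB) equations
numerically. Their main analytical result is the phase diagram for $m\to0$,
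which consists of a replica symmetric (RS) phase, a frozen 1-RSB phase and an
unsatisfiable (UNSAT) phase. Its derivation goes through the replica ansatz,
series expansions of Gaussian integrals, twenty cases of the saddle-point
equations and a stability computation.

Here we prove the $m\to0$ diagram directly, from three observations.
First, two submatrices sharing a fraction $x$ of their indices have correlation
at most $x^2$, and $x^2\le x$. The free entropy is therefore at least that of
\emph{non-interacting} spins in a random field, and this already matches the
first moment bound. Second, below the dynamical threshold every submatrix has
so many good rows outside it that it can be rebuilt greedily into any other.
Third, above that threshold a union bound shows that a typical submatrix is
surrounded by an empty shell. We use only standard tail bounds, Gaussian
integration by parts and the Gaussian Poincar\'e inequality.

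Let us recall what was known rigorously. The maximum average was found by
second moment computations for $k=N^{o(1)}$ \cite{BDN} and, for principal
submatrices, for $k=N^\gamma$ \cite{BWZ,EG}. At fixed $m$, the principal
problem is described by Parisi-type variational formulas \cite{Panchenko,GJS}.
For the non-symmetric problem at fixed $m$, the maximum is known approximately
for tensors of large order \cite{HK}, and for matrices Stojnic \cite{Stojnic}
proved upper bounds that reach the predicted value as $m\to0$. He also compares
with a random field, through the tangent inequality $x^2\ge2x-1$. We use the
chord instead, which gives the lower bound. Overlap gaps and algorithmic
thresholds are studied in \cite{GL,BGG}, and the replica analysis is extended
to tensors and to the Franz--Parisi potential in \cite{EKPZ2}. The closest
analogue of our geometric statements is the work of Coja-Oghlan and Efthymiou
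\cite{CE} on connectivity and shattering of independent sets in random graphs.
We know of no earlier proof of the complete $m\to0$ diagram.

\section{The model}

Let $J$ be symmetric, with independent standard Gaussian entries above the
diagonal. As in \cite{EKPZ} we discard the diagonal and work with principal
submatrices. The non-symmetric problem is treated in the Supplemental
Materials (SM). Set
\begin{equation}
 L=\log(1/m),\qquad n=kL,\qquad G=\sqrt{k/L}\,J .
\end{equation}
Entropies are measured in units of $n$; note that $k=o(n)$ when $m\to0$. Let
$\Omega$ be the family of $k$-subsets of $\{1,\dots,N\}$. For any index set
$U$ define
\begin{equation}
 X(U)=\frac1{k^2}\sum_{i,j\in U,\ i\ne j}G_{ij}.
\end{equation}
For $S\in\Omega$ this is the submatrix average in units of $\sqrt{L/k}$. The
Gibbs measure on $\Omega$ is $e^{H(S)}/Z$, with $H=bnX/2$. It is the measure of
\cite{EKPZ} at magnetization $m$ and inverse temperature $\beta=b\sqrt{L/m}$.
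Brackets $\avg{\cdot}$ denote the average over independent Gibbs samples $S,T$.

We call $x=|S\cap T|/k$ the overlap, so that the order parameter of
\cite{EKPZ} is $q=mx$. With $\kappa=1-1/k$ and $\rho=x(x-1/k)$ we have
\begin{equation}\label{eq.cov}
 \EE X(S)X(T)=\frac{2\rho}{n},\qquad 0\le\rho\le\min(x^2,\kappa x),
\end{equation}
and $\rho=\kappa$ when $S=T$. The bounds
$(N/j)^j\le\binom Nj\le(eN/j)^j$ give
\begin{equation}\label{eq.count}
 \begin{gathered}
 e^n\le|\Omega|\le e^{n+k},\\
 \#\{T\in\Omega:|S\cap T|=xk\}\le e^{n(1-x)+2k}.
 \end{gathered}
\end{equation}

Let $\Omega_a=\{S\in\Omega:X(S)\ge a\}$. A \emph{swap} replaces one index of
$S$ by another. The \emph{clusters} are the connected components of $\Omega_a$
under swaps, and they play the role of pure states. Let $M_a$ be the least
number of clusters that cover half of $\Omega_a$. The \emph{complexity} is
$n^{-1}\log M_a$.

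We say that $S\in\Omega_a$ is \emph{$\delta$-frozen} if every element of its
cluster has overlap larger than $1-\delta$ with $S$. By \eqref{eq.count}, such
a cluster has at most $e^{(\delta+o(1))n}$ elements. Being $\delta$-frozen for
arbitrarily small $\delta$ thus expresses both the intra-state overlap $q_1=m$
and the vanishing of the internal entropy.

\section{The small magnetization limit}

Random quantities converge in probability, and w.h.p.\ means with probability
tending to one. Both refer to $J$ and, where present, to the Gibbs samples. Put
\begin{equation}
 p=\min\Big(1,\frac2b\Big),\qquad f(b)=\frac1p+\frac{pb^2}{4}.
\end{equation}
Thus $f(b)=1+b^2/4$ for $b\le2$ and $f(b)=b$ for $b\ge2$, as in the random
energy model \cite{Derrida}, and $2f'(b)=pb=\min(b,2)$.

\begin{theorem}\label{thm}
Fix $a,b>0$, and let $k\to\infty$ and $m\to0$.

\emph{(i) Thermodynamics.} We have $n^{-1}\log Z\to f(b)$, and $X(S)\to pb$
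for a Gibbs sample $S$. If $a<2$, then $n^{-1}\log|\Omega_a|\to1-a^2/4$.

\emph{(ii) RS phase.} If $a<\sqrt2$, then w.h.p.\ $\Omega_a$ is a single
cluster. In particular the complexity is zero.

\emph{(iii) Frozen 1-RSB phase.} Fix $\delta>0$. If $\sqrt2<a<2$, there is
$c>0$ such that w.h.p.\ all but a fraction $e^{-cn}$ of $\Omega_a$ is
$\delta$-frozen, and the complexity tends to $1-a^2/4$. If $b>\sqrt2$ and
$\epsilon>0$ is small enough in terms of $b$ and $\delta$, a Gibbs sample is
w.h.p.\ a $\delta$-frozen element of $\Omega_{pb-\epsilon}$.

\emph{(iv) UNSAT phase.} If $a>2$, then w.h.p.\ $\Omega_a$ is empty.

\emph{(v) Overlaps.} For two Gibbs samples, the law of $q/m$, averaged over
$J$, converges to $p\,\delta_0+(1-p)\,\delta_1$. If $b<2$ and
$Nm^3/L\to\infty$, then moreover $q/m^2\to1$.
\end{theorem}

The theorem holds along every such sequence $(N,k)$. By a diagonal argument it
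also holds in the order of limits of \cite{EKPZ}, first $N\to\infty$ and then
$m\to0$, where the condition $Nm^3/L\to\infty$ is automatic. It contains the
thresholds $a_{\rm dynamic}=\sqrt2$ and $a_{\rm static}=2$, the entropy and
complexity, the Parisi parameter $p$, and the value $q_0=m^2$ throughout the RS
and frozen phases. For $b\ge2$, where the system sits at the maximum average,
it gives only $q_0=o(m)$.

\section{Comparison analysis of the free entropy}

We prove (i). Write $F(b)=\EE\log Z$.

\paragraph*{Upper bound ---}
Since $p\le1$ we have $Z^p\le\sum_Se^{pH(S)}$, and each $H(S)$ has variance at
most $b^2n/2$. Jensen's inequality gives
\begin{equation}
 F(b)\le\frac1p\Big(n+k+\frac{p^2b^2n}{4}\Big)=nf(b)+o(n).
\end{equation}

\paragraph*{Lower bound ---}
Take standard Gaussians $g_1,\dots,g_N$, independent of each other and of $J$,
and define the random-field model
\begin{equation}
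 X'(S)=\sqrt{\frac{2\kappa}{nk}}\sum_{i\in S}g_i,\qquad H'=\frac{bn}2X',
\end{equation}
with partition function $Z'$. The covariance of $X'$ is $2\kappa x/n$. Let
$\Delta$ be the covariance of $H$ minus that of $H'$. Gaussian integration by
parts gives the interpolation identity behind the Slepian--Kahane inequalities
\cite{Kahane,Talagrand},
\begin{multline}\label{eq.interp}
 \frac{d}{ds}\EE\log\sum_Se^{\sqrt sH(S)+\sqrt{1-s}H'(S)}\\
 =\tfrac12\EE\avg{\Delta(S,S)-\Delta(S,T)}_s ,
\end{multline}
where $\avg{\cdot}_s$ refers to the interpolating energy. By \eqref{eq.cov},
$\Delta(S,S)=0$ and $\Delta(S,T)\le0$. Hence $F(b)\ge\EE\log Z'$.

Fix $0<t<2$ and let $P=\{i:g_i\ge t\sqrt{L/2}\}$. The size of $P$ is binomial
with mean $ke^{L(1-t^2/4+o(1))}$. So w.h.p.\ $P$ has at least
$(|P|/k)^k=e^{n(1-t^2/4+o(1))}$ subsets of size $k$, and each of them has
$X'\ge t\sqrt\kappa$. On the exceptional event we use $\log Z'\ge H'(S_0)$ for
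a fixed $S_0$, with $\EE|H'(S_0)|=O(\sqrt n)$. Therefore
\begin{equation}
 F(b)\ge n\Big(1-\frac{t^2}4+\frac{bt}2-o(1)\Big).
\end{equation}
Letting $t\to pb$ proves $F(b)/n\to f(b)$. The Gaussian Poincar\'e inequality
$\operatorname{var}\psi\le\EE|\nabla\psi|^2$ gives
\begin{equation}\label{eq.var}
 \operatorname{var}(\log Z)\le b^2n/2 ,
\end{equation}
so $n^{-1}\log Z\to f(b)$ as well.

\paragraph*{Energy and entropy ---}
For $0<\eta<b$, the Gibbs mass of $\{\pm(X-pb)\ge\epsilon\}$ is at most
$e^{-\eta n(\epsilon\pm pb)/2}Z(b\pm\eta)/Z(b)$. Since $f'(b)=pb/2$, this tends
to zero if $\eta$ is small. Thus the Gibbs measure concentrates on the window
$|X-pb|<\epsilon$. W.h.p.\ every $S$ in this window satisfies
\begin{equation}\label{eq.weight}
 \frac{e^{H(S)}}Z\le
 \exp\Big[-n\Big(1-\frac{(pb)^2}4-b\epsilon\Big)\Big].
\end{equation}
For $a<2$ take $b=a+\epsilon<2$. The window lies in $\Omega_a$, so w.h.p.\
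$|\Omega_a|\ge\frac12e^{n(1-b^2/4-b\epsilon)}$. In the other direction,
\begin{equation}\label{eq.first}
 \EE|\Omega_a|\le e^{n(1-a^2/4)+k}\qquad\text{for all }a>0 .
\end{equation}
Markov's inequality and $\epsilon\to0$ complete the proof of (i).

\section{The phase diagram}

\paragraph*{RS phase ---}
Fix $a<a'<\lambda<\sqrt2$, and an integer $r$ so large that
$\eta=10/\sqrt r$ satisfies $3\eta\le a'-a$. Write $k=k_1+\dots+k_r$ with
$k_1\le\dots\le k_r\le k_1+1$, so that $k_r\le2k/r$ for large $k$. A
\emph{tuple} is a sequence of disjoint blocks of indices $B_1,\dots,B_r$ with
$|B_u|=k_u$. An index $i\notin B$ is \emph{linked} to a set $B$ if
$\sum_{j\in B}G_{ij}\ge\lambda|B|$.

\begin{proposition}\label{prop.land}
W.h.p.\ the following hold.

\emph{(E)} For every family of at most $r$ disjoint sets of total size at most
$k$, at least $3k$ indices are linked to all of them.

\emph{(C)} We have $|X(S)-X(S')|\le\eta$ for all $S,S'\in\Omega$ with
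$|S\setminus S'|\le k_r$, and $|\sum_{u>j}X(B_u)|\le\eta$ for all tuples and
all $j$.
\end{proposition}

\begin{proof}
Fix $\lambda<\lambda'<\sqrt2$. There is $c\in(0,1)$ such that a standard
Gaussian $g$ satisfies $\PP(g\ge\lambda y)\ge ce^{-\lambda'^2y^2/2}$ for all
$y\ge0$. Given a family, the indices outside it are linked to all its sets $B$
independently, each with probability at least
\[
 \prod_B\PP\big(g\ge\lambda\sqrt{L|B|/k}\big)\ge c^re^{-\lambda'^2L/2}.
\]
Their number is thus binomial with mean
$\mu\ge\frac12c^rke^{(1-\lambda'^2/2)L}\gg n$, and it is below $\mu/2$ with
probability at most $e^{-\mu/8}$. There are at most
$|\Omega|(r+1)^k=e^{O(n)}$ families, which proves (E).

Statement (C) concerns at most $e^{2n+o(n)}$ centered Gaussians. By
\eqref{eq.cov}, each has variance at most $8k_r/(kn)\le16/(rn)$. Each therefore
exceeds $\eta$ in absolute value with probability at most $2e^{-3n}$.
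\end{proof}

The rest of the proof of (ii) is deterministic. We first climb to level $a'$.
If $X(S)<a'$, some $i\in S$ has row sum
$\sum_{j\in S\setminus\{i\}}G_{ij}<ka'<\lambda(k-1)$. Swapping $i$ for an index
linked to $S\setminus\{i\}$ strictly increases $X$. So every element of
$\Omega_a$ is joined inside $\Omega_a$ to an element of $\Omega_{a'}$, and it
remains to join any two sets $S,T\in\Omega_{a'}$.

By (E), we can choose a tuple disjoint from $S\cup T$ in which every block
consists of indices linked to all earlier blocks. We join its union to $T$. By
symmetry it is then joined to $S$ too.

Deleting an index of smallest row sum never decreases the mean off-diagonal
entry of a principal submatrix. Listing $T$ in reverse order of such deletions,
we split it into a tuple $T_1,\dots,T_r$ such that every
$T_1\cup\dots\cup T_j$ has mean off-diagonal entry at least $a'$ in $G$. Say
that a tuple is at \emph{stage $j$} if
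\begin{itemize}
 \item $B_u=T_u$ for $u\le j$, and $B_u\cap T=\emptyset$ for $u>j$;
 \item the mean of $G$ over $B_u\times B_v$ is at least $\lambda$ whenever
 $u<v$ and $v>j$.
\end{itemize}
The initial tuple is at stage $0$, and stage $r$ is $T$.

To pass from stage $j$ to stage $j+1$, replace each of $B_{j+2},\dots,B_r$ in
turn by a block of indices outside $T$ that are linked to the other $r-1$
current blocks and to $T_{j+1}$. Property (E) applies, because
$k_{j+1}\le k_v$ for $v>j$. The tuple remains at stage $j$ throughout. Finally
replace $B_{j+1}$ by $T_{j+1}$, which gives stage $j+1$.

At stage $j$, the off-diagonal entries that do not lie within one of
$B_{j+1},\dots,B_r$ number at least $k^2(1-2/r)$ and have mean at least $a'$.
By (C), the union of the tuple has $X\ge a'(1-2/r)-\eta\ge a'-2\eta$. Each
block replacement takes at most $k_r$ swaps, during which
$X\ge a'-3\eta\ge a$, again by (C). The whole path lies in $\Omega_a$, which
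proves (ii).

\paragraph*{Frozen 1-RSB phase ---}
We use planting, as in proofs of shattering for other models \cite{AC,EMS}.
The separate treatment of the subsets of $S$ below is a form of the flatness
condition of \cite{BBSV,GZ}.

Let $a>\sqrt2$. Decreasing $\delta$ only strengthens the claim, so assume
$\delta<1$ and $a^2(2-\delta)>4$. Put $x=\lfloor(1-\delta)k\rfloor/k$, and call
$S$ \emph{open} if some $T\in\Omega_a$ has overlap exactly $x$ with $S$. A swap
changes the overlap by at most $1/k$, so an element of $\Omega_a$ that is not
open is $\delta$-frozen.

Let $\PP_S$ be the law with density proportional to $e^{anX(S)/2}$. It adds $a$
to the entries of $G$ inside $S$ and changes nothing else. Since
$\EE e^{anX(S)/2}\le e^{na^2/4}$,
\begin{equation}\label{eq.tilt}
 \PP(S\in\Omega_a,\ S\text{ open})\le e^{-na^2/4}\,\PP_S(S\text{ open}).
\end{equation}
Under $\PP_S$, the variable $X(S\cap T)$ has mean $a\rho$ and variance at most
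$2/n$, while $X(T)-X(S\cap T)$ is centered with variance at most
$2(1-\rho)/n$. Fix a small $\zeta>0$. If $X(T)\ge a$, then either the first
variable exceeds its mean by $\zeta$, or the second is at least
$a(1-\rho)-\zeta$. The first event involves at most $2^k$ sets $S\cap T$. The
Gaussian tail bound for the second increases with $\rho$, and $\rho\le x^2$.
By \eqref{eq.count},
\begin{multline}
 \PP_S(S\text{ open})\le2^ke^{-n\zeta^2/4}\\
 +\exp\Big(2k+n\Big[1-x-\frac{(a(1-x^2)-\zeta)^2}{4(1-x^2)}\Big]\Big).
\end{multline}
At $\zeta=0$ the square bracket tends to $\delta[1-a^2(2-\delta)/4]<0$. This is
the origin of the threshold $\sqrt2$. For small $\zeta$ we get
$\PP_S(S\text{ open})\le e^{-3cn}$, with $c>0$ locally uniform in $a$. By
\eqref{eq.tilt} and Markov's inequality, w.h.p.
\begin{equation}\label{eq.open}
 \#\{S\in\Omega_a:S\text{ open}\}\le e^{n(1-a^2/4-2c)} .
\end{equation}

For $a<2$, part (i) shows that this is at most a fraction $e^{-cn}$ of
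$\Omega_a$. Any half of $\Omega_a$ then contains at least $|\Omega_a|/4$
elements whose clusters have size at most $e^{(\delta+o(1))n}$. Hence
$|\Omega_a|e^{-(\delta+o(1))n}\le M_a\le|\Omega_a|$, and $\delta\to0$ gives the
complexity.

For $b>\sqrt2$ take $a=pb-\epsilon$. By \eqref{eq.weight} and \eqref{eq.open},
the open sets in the window have Gibbs mass at most
$e^{-n(2c-O(\epsilon))}$, which vanishes for small $\epsilon$. This proves
(iii).

\paragraph*{UNSAT phase ---}
For $a>2$ the right-hand side of \eqref{eq.first} tends to zero, which proves
(iv).

\section{The overlaps}

\paragraph*{The Parisi parameter ---}
Intermediate overlaps are excluded by a first moment over pairs, in the spirit
of \cite{Talagrand2000}. Let $Z_x$ be the sum of $e^{H(S)+H(T)}$ over the pairs
with overlap $x$, so that $x$ has Gibbs probability $Z_x/Z^2$. For
$0<\theta\le1$, subadditivity of $y\mapsto y^\theta$ gives
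\[
 \EE Z_x^\theta\le\exp\big[n(2-x)+3k+\theta^2b^2n(1+x^2)/2\big].
\]
Fix $\tau,\epsilon>0$, take $\theta=\tau/(1+x^2)$, and note that
$(2-x)(1+x^2)=2-x(1-x)^2$. By Markov's inequality, outside an event of
probability $e^{-n(\tau\epsilon/2-o(1))}$, every $x$ with $1+x^2\ge\tau$
satisfies
\begin{equation}\label{eq.pairs}
 \frac1n\log Z_x\le\frac{2-x(1-x)^2}{\tau}+\frac{\tau b^2}2+\epsilon .
\end{equation}
For $\tau=p$ the right-hand side is at most $2f(b)-x(1-x)^2+\epsilon$. So the
overlap concentrates near $\{0,1\}$. Identity \eqref{eq.interp} with $H'=0$
gives
\begin{equation}\label{eq.deriv}
 F'(b)=\frac{bn}2\big(\kappa-\EE\avg\rho\big).
\end{equation}
Since $F$ is convex, $F'(b)/n\to f'(b)=pb/2$. Hence $\EE\avg\rho\to1-p$, which
identifies the two weights in (v).

\paragraph*{The value $q_0=m^2$ ---}
To reach the finer scale we use a differential inequality, as in the quadratic
replica coupling of \cite{GT}. Fix $0<b_0<2$. All estimates below are uniform
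in $b\in[0,b_0]$. Let $D(b)=\log\EE Z-F(b)$. By \eqref{eq.deriv},
\begin{equation}\label{eq.D}
 D(0)=0,\qquad 0\le D'=\frac{bn}2\EE\avg\rho\le n\,\EE\avg{x^2}.
\end{equation}
In particular $D(b)\le D(b_0)=o(n)$.

Put $x_0=1/16$ and $\tau=\min(1+x_0^2,2/b_0)>1$. For $x>x_0$, the right-hand
side of \eqref{eq.pairs} is at most
$2f(b)-(\tau-1)(b_0-b_0^2/2)+\epsilon$. Together with \eqref{eq.var} and
Chebyshev's inequality, this yields
\begin{equation}\label{eq.large}
 \EE\avg{\mathbf 1_{x>x_0}}=O(1/n).
\end{equation}

Let $I(x)=x\log(x/m)-x+m\ge0$. By the Chernoff bound for the hypergeometric law
\cite{Hoeffding}, two independent uniform elements of $\Omega$ have overlap $x$
with probability at most $e^{-kI(x)}$. On $[e^2m,x_0]$ we have
$I(x)\ge\frac x2\log(x/m)$. There $x^{-1}\log(x/m)$ is decreasing, hence at
least $16(L-\log16)\ge8L$, and so $I(x)\ge4Lx^2$. Setting
$\phi=\frac k2I(x)\mathbf 1_{x\le x_0}$, we obtain
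\begin{equation}\label{eq.phi}
 nx^2\le\phi/2+e^4nm^2\qquad\text{for }0\le x\le x_0 .
\end{equation}

Let $W$ be the sum of $e^{H(S)+H(T)+\phi}$ over the pairs with $x\le x_0$. The
covariance of $H(S)$ and $H(T)$ is at most $2nx^2$, so
\[
 \frac{\EE W}{(\EE Z)^2}\le\sum_{x\le x_0}e^{-kI(x)+\phi+2nx^2}
 \le(k+1)e^{2e^4nm^2}.
\]
Jensen's inequality gives
\begin{align*}
 \avg\phi&\le\log\big(1+W/Z^2\big)\\
 &\le\log\big(1+W/(\EE Z)^2\big)+2\,|\log Z-\log\EE Z| .
\end{align*}
Taking expectations and using \eqref{eq.var}, we get
$\EE\avg\phi\le2D+O(R)$ with $R=nm^2+\sqrt n$. Now
\eqref{eq.D}--\eqref{eq.phi} give $D'\le D+O(R)$. Hence $D=O(R)$ by Gronwall's
lemma, and $\EE\avg\phi=O(R)$.

Finally, $R/(km)=Lm+\sqrt{L/(Nm^3)}\to0$ under the hypothesis of (v). With
\eqref{eq.large}, this shows $I(x)/m\to0$. Since $I(x)/m=y\log y-y+1$ with
$y=x/m=q/m^2$, we conclude that $q/m^2\to1$. Theorem~\ref{thm} is proved.

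\section{Conclusions}

As $m\to0$, the free entropy of the MAS problem is squeezed between that of a
random field and that of the random energy model, and the two agree. The
correlations remain visible in the geometry. Exchanging a small fraction
$\delta$ of the indices offers an entropy $\delta n$ and costs about
$a^2\delta n/2$, and the balance occurs at $a=\sqrt2$.

In the non-symmetric problem with $k\to\infty$ and $k=N^{o(1)}$, the
incremental greedy procedure reaches $a=4\sqrt2/3$ \cite{GL,BGG}. This lies
between $\sqrt2$ and $2$. The theorem thus confirms the observation of
\cite{EKPZ} that an efficient algorithm works at levels where almost all
solutions are frozen.

All our statements are asymptotic as $m\to0$. They do not decide whether the
1-RSB solution is exact at a fixed small $m$, nor do they address the full-RSB
region and the tricritical points reported in \cite{EKPZ}.

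\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The non-symmetric model}

Let all $N^2$ entries of $J$ be independent standard Gaussians. A configuration
$S$ now consists of $k$ rows and $k$ columns, and a swap changes one row or one
column. Let $X(U)$ be $k^{-2}$ times the sum of $G$ over the rows and columns
of $U$. Set $n=2kL$ and $H=bnX/2$. The overlap is
$x=(x_{\rm row}+x_{\rm col})/2$, the mean of the fractions of shared rows and
shared columns.

\begin{proposition}
With these definitions, Theorem~\ref{thm} holds for square submatrices of a
non-symmetric square matrix.
\end{proposition}

\begin{proof}
Equation \eqref{eq.cov} holds with $\kappa=1$ and
$\rho=x_{\rm row}x_{\rm col}$, and we have $2x-1\le\rho\le x^2\le x$. In
particular $\rho$ is close to $0$ or $1$ when $x$ is. A configuration has $2k$
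indices. Accordingly, replace $k$ by $2k$ in \eqref{eq.count}, in the
definitions of $X'$, of $\phi$ and of open sets, in the number $2^k$ of subsets
of $S$, in the number $k+1$ of overlap values, and in the bound $e^{-kI(x)}$.
In the lower bound on $Z'$, choose $k$ rows and $k$ columns from $P$. The
proofs of (i), (iii), (iv) and (v) are otherwise unchanged.

For (ii), let the block $B_u$ have $k_u$ rows and $k_u$ columns. A row is
linked to $B$ if its mean over the columns of $B$ is at least $\lambda$, and
likewise for a column. The proof of Proposition~\ref{prop.land} gives $3k$
linked rows and $3k$ linked columns for every family with at most $k$ rows and
$k$ columns in total. It gives (C) for configurations that differ in at most
$k_r$ rows and $k_r$ columns, with the same variance bound. To climb, swap a
row of smallest sum for a row linked to $S$. To split $T$, alternately delete a
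row and a column of smallest sum, which never decreases the mean entry. In the
definition of a stage, take the mean over all entries with a row in one of
$B_u,B_v$ and a column in the other. The path is then built as before.
\end{proof}

\section{Asymptotics of the replica integrals}

The derivation in \cite{EKPZ} rests on two propositions about Gaussian
integrals, proved there by series expansion. Theorem~\ref{thm} does not need
them. For completeness, we show that one short argument evaluates both
integrals. In this section $p$ and $\ell$ are arbitrary real numbers.

\begin{proposition}
Let $Y$ be Gaussian with mean $A$ and variance $B^2$, where $B\to\infty$ and
$-A/B^2\to t\in\mathbb R$. Let $w>0$ be continuous, with $w(y)\sim e^{\ell y}$
as $y\to-\infty$ and $w(y)\sim y^de^{py}$ as $y\to+\infty$, where
$d\in\{0,1\}$. Then
\begin{equation}
 \EE w(Y)\sim
 \begin{cases}
 \dfrac{e^{-A^2/(2B^2)}}{\sqrt{2\pi}\,B}
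 \displaystyle\int_{\mathbb R}w(y)e^{-ty}\,dy&\text{if }p<t<\ell,\\[3mm]
 \EE\big[e^{\ell Y};\,Y<0\big]+\EE\big[Y^de^{pY};\,Y>0\big]&\text{otherwise.}
 \end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Expanding the square in the density of $Y$ gives
\begin{equation}
 \EE w(Y)=\frac{e^{-A^2/(2B^2)}}{\sqrt{2\pi}\,B}
 \int_{\mathbb R}w(y)\,e^{Ay/B^2-y^2/(2B^2)}\,dy .
\end{equation}
If $p<t<\ell$, dominated convergence applies. Otherwise the integral diverges
by Fatou's lemma, while every bounded interval contributes $O(1)$. We may then
replace $w$ by its asymptotic form on each half-line.
\end{proof}

Proposition~1 of \cite{EKPZ} concerns $w(y)=(1+e^y)^{p-\ell}e^{\ell y}$. The
integral in the first case is then
$\Gamma(\ell-t)\Gamma(t-p)/\Gamma(\ell-p)$. With $\Phi$ the standard Gaussian
distribution function, the second case reads
\begin{equation}
 e^{\ell A+\ell^2B^2/2}\,\Phi(-A/B-\ell B)
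 +e^{pA+p^2B^2/2}\,\Phi(A/B+pB).
\end{equation}
The remaining cases listed there record which of these two terms dominates.
When $p\ge\ell$ and $t=(p+\ell)/2$, both must be kept. Proposition~2 of
\cite{EKPZ} concerns $w(y)=(1+e^y)^p\log(1+e^y)$, that is, $\ell=d=1$. In the
range $p<t<1$, which is not used in that paper, the prefactor is of order $1/B$
rather than the order $B$ printed there.

\end{document}
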